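# How Far a U-Statistic Can Go in Detecting Local Contamination

Claude

*Autonomous unpublished manuscript*

### Abstract

The roughness test of Huang (1995) compares a U-statistic of order two with a critical value in order to detect narrow peaks in a density. We determine how much can be gained by replacing it with any other U-statistic of a fixed order $m\ge2$. The kernel may depend on the sample size and on the indices of the observations, and it need not have any moments. The alternative is the uniform density contaminated by a peak of mass $n^{-\epsilon}$ and width $n^{-\gamma}$, where $0<\epsilon<1$ and $\gamma>0$. The peak has a fixed bounded shape with compact support and an unknown location. We prove that the detection boundary of the whole class is $\epsilon=1/2+\gamma(m-1)/(2m)$, and that combining $n^{o(1)}$ such tests does not move it. On the boundary we find the exact minimax power of a single one-sided test, together with a sharp inequality that describes how its power can be distributed over locations. In particular, no test of order two goes beyond $1/2+\gamma/4$.

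*Key words and phrases:* Contaminated distributions; goodness-of-fit; power envelope; threshold tests; U-statistics.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density on $(0,1)$, and let $H_0$ state that this density is uniform. We are concerned with alternatives

$$
g_\tau(x)=1-s+s\,\eta_\tau(x),\qquad \eta_\tau(x)=\sigma^{-1}\eta\big((x-\tau)/\sigma\big),\tag{1.1}
$$

under which a small fraction $s$ of the data falls in a peak of width $\sigma$ at an unknown point $\tau$.

Smoothing methods are natural here. Bickel and Rosenblatt (1973) use the integrated squared deviation of a kernel density estimate. Rosenblatt (1975) studies its power against sharp peaks, and Ghosh and Huang (1991) optimize its kernel. Huang (1995) uses an estimate of $\int (f')^2$ instead. For $s=n^{-\epsilon}$, $\sigma=n^{-\gamma}$ and bandwidth $n^{-\delta}$ with $\gamma<\delta<2/5$, that paper obtains the boundary $\epsilon=(1+3\gamma-2.5\delta)/2$. It also mentions higher derivatives, and asks about combinations with the Cramér–von Mises and Anderson–Darling tests. All of these statistics are sums over pairs of observations. In high-dimensional problems, He, Xu, Wu and Pan (2021) show that particular U-statistics of higher order are better suited to sparse alternatives.

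We ask for the best that can be done by any sum over $m$-tuples. Likelihood bounds cannot answer this. For $0<\gamma<1$, scan statistics detect a peak whenever $\epsilon<(1+\gamma)/2$; see Rivera and Walther (2013) for sharp results on rectangular peaks. For such widths the two hypotheses are therefore asymptotically singular on the boundary found below, and the obstruction lies in the form of the statistic.

The closest general theory is that of low coordinate degree (Hopkins, 2018; Kunisky, 2024). It computes the largest ratio of mean shift to null standard deviation among square-integrable sums over $m$-tuples. This ratio is not in general a bound on power. Diakonikolas, Kane, Liu and Pittas (2025) give examples in which a thresholded polynomial succeeds although no polynomial separates the hypotheses in mean and variance. They also prove lower bounds for thresholded polynomials under a Gaussian null. Hsieh et al. (2026) and Yu (2026) obtain related bounds in certain Gaussian, binary and graph models with added noise. These results concern other models and do not give a limiting power for (1.1). In our problem a kernel may be heavy-tailed and may respond to arbitrarily fine spacings, so a Gaussian approximation of the data is not available.

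We show that for (1.1) the ratio nevertheless determines the best power exactly. The new results are the bounds in Theorems 3.1 and 3.2, which hold for all measurable kernels. They have two limitations: the order $m$ is fixed, and the exact constant is proved for a single one-sided threshold. For combinations of tests we obtain the boundary but not the constant.

Section 2 defines the class of tests and gives the statistics that turn out to be optimal. Section 3 contains the bounds on power. Section 4 applies them to the roughness test. All proofs are in the Appendix.

## 2 The test statistics

Write $[n]=\{1,\dots,n\}$ and $x_I=(x_i)_{i\in I}$. A *statistic of order $m$* is a function

$$
F(x)=\sum_{I\subset[n],\ |I|\le m}H_I(x_I),\tag{2.1}
$$

where the $H_I$ are arbitrary real Borel functions. A *threshold test of order $m$* rejects when $F(X)>0$; the critical value is absorbed in $H_\emptyset$. The definition includes U- and V-statistics and their weighted, incomplete and split-sample versions. The kernels may depend on $n,s,\sigma$ and $\eta$, but not on $\tau$.

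In (1.1) we read $x-\tau$ modulo 1, with values in $[-1/2,1/2)$, and let $\tau$ range over $[0,1)$. This convention affects only a set of locations of measure $2\sigma$. The power against $g_\tau$ is denoted by $\Pi_n(\tau)$. We write $\|\cdot\|$ for the norm of $L_2(0,1)$, $\Phi$ for the standard normal distribution function, and $z=\Phi^{-1}(1-\alpha)$ for a fixed $0<\alpha<1$.

**Conditions (C):**

(C1) The integer $m\ge2$ and the function $\eta$ are fixed, and $\eta$ is a bounded probability density vanishing outside $[-1,1]$. Also $n\ge m$, $0<s\le1$ and $0<\sigma\le1/4$.

(C2) As $n\to\infty$, $\sigma=\sigma_n\to0$ and $ns=ns_n\to\infty$.

If $ns$ stays bounded, the sample is uncontaminated with probability bounded away from zero, and no test is consistent. No assumption is made on $n\sigma$.

The strength of the contamination at order $m$ is measured by $\lambda_n>0$, where

$$
\lambda_n^2=\frac{n^ms^{2m}}{m!\,\sigma^{m-1}}\int\rho^m(u)\,du,\qquad \rho(u)=\int\eta(y)\eta(y+u)\,dy.\tag{2.2}
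$$

For a bounded function $w$ on $[0,1)$, define

$$
W_n=\sum_{|I|=m}H_w(X_I),\qquad H_w(x_1,\dots,x_m)=s^m\int_0^1w(\tau)\prod_{j=1}^m\{\eta_\tau(x_j)-1\}\,d\tau.\tag{2.3}
$$

When $w\equiv1$, this is the term of order $m$ in the Hoeffding decomposition of the likelihood ratio averaged over $\tau$, which is the choice suggested by the theory of low coordinate degree. It is then invariant under rotations, so its power does not depend on $\tau$.

**Theorem 2.1** *Suppose that Conditions (C) hold and $\lambda_n\to\lambda\in(0,\infty)$. Let $w$ be fixed and bounded, with $\|w\|=1$. Then $W_n/\lambda_n$ is asymptotically standard normal under $H_0$, and the test that rejects when $W_n>z\lambda_n$ satisfies*

$$
\int_0^1\big|\Pi_n(\tau)-\Phi(\lambda w(\tau)-z)\big|\,d\tau\to0.\tag{2.4}
$$

*The same holds if $z\lambda_n$ is replaced by the exact null $(1-\alpha)$-quantile.*

**Theorem 2.2** *Suppose that Conditions (C) hold, $\lambda_n\to\infty$ and $w\equiv1$. Then the test that rejects when $W_n>\lambda_n^2/2$ has size tending to 0 and power tending to 1, uniformly in $\tau$.*

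## 3 Asymptotic power

The first bound holds for every sample size and allows several statistics to be combined by any rule. Signs take values in $\{-1,0,1\}$.

**Theorem 3.1** *Suppose that (C1) holds. There are constants $C=C(m,\eta)$ and $c=c(m)>0$ such that every test whose decision is a function of the signs of $q$ statistics of order $m$ satisfies*

$$
\int_0^1|\Pi_n(\tau)-\alpha_n|\,d\tau\le Cq\,(\sigma+\lambda_n)^c,\tag{3.1}
$$

*where $\alpha_n$ is its size.*

Some dependence on $q$ is unavoidable, since a scan over about $1/\sigma$ windows is a combination of statistics of order one.

The main result concerns the critical case. We measure power on the normal scale, with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$.

**Theorem 3.2** *Suppose that Conditions (C) hold and $\lambda_n\to\lambda\in(0,\infty)$. For every sequence of threshold tests of order $m$ with $\limsup\alpha_n\le\alpha$, and every $0<M<\infty$,*

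$$
\limsup_{n\to\infty}\int_0^1\Big[\min\Big\{M,\ \big(\Phi^{-1}(\Pi_n(\tau))+z\big)_+\Big\}\Big]^2d\tau\le\lambda^2.\tag{3.2}
$$

Thus a test has a total budget $\lambda^2$ to distribute over locations, and Theorem 2.1 shows that any bounded allocation of it can be realized. The truncation at $M$ discounts tests that concentrate their power on a vanishing set of locations.

Let $\Pi_n^*$ be the supremum of $\inf_{\sigma\le\tau\le1-\sigma}\Pi_n(\tau)$ over all threshold tests of order $m$ and size at most $\alpha$.

**Corollary 3.1** *Suppose that Conditions (C) hold and $\lambda_n\to\lambda\in[0,\infty]$. Then $\Pi_n^*\to\Phi(\lambda-z)$. If $z\le2$, as for $\alpha=.05$, the largest average power $\int_0^1\Pi_n(\tau)d\tau$ in the same class has the same limit.*

For polynomial rates this takes the following form.

**Corollary 3.2** *Suppose that (C1) holds, with $s=n^{-\epsilon}$, $\sigma=n^{-\gamma}$, $0<\epsilon<1$ and $\gamma>0$. Put $\epsilon_m=\frac12+\frac{(m-1)\gamma}{2m}$. Then*

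$$
\lim_{n\to\infty}\Pi_n^*=
\begin{cases}
\alpha&\text{if }\epsilon>\epsilon_m,\\
\Phi\big\{(\int\rho^m/m!)^{1/2}-z\big\}&\text{if }\epsilon=\epsilon_m,\\
1&\text{if }\epsilon<\epsilon_m.
\end{cases}\tag{3.3}
$$

*If $\epsilon>\epsilon_m$, every test based on the signs of $n^{o(1)}$ statistics of order $m$ satisfies $\int_0^1|\Pi_n-\alpha_n|\to0$.*

## 4 Consequences for the roughness test

With a nonrandom bandwidth, the statistics $\hat\theta_1$ and $T_1$ of Huang (1995) have order two. The statistic $T_2$ of that paper is the maximum of four statistics of order two. Changing the smoothing kernel, the boundary correction or the derivative does not change the order. None of these changes can therefore give power beyond

$$
\epsilon_2=\frac12+\frac\gamma4 .
$$

For $\gamma<\delta$, Huang's exponent can be written as

$$
\frac{1+3\gamma-2.5\delta}{2}=\epsilon_2-\frac54(\delta-\gamma).
$$

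It approaches the best exponent for tests of order two as $\delta\downarrow\gamma$. Huang's example $\delta=1/7$, $\gamma=.14$ reaches $.531$, and the limit for the whole class is $.535$.

For $\delta<\gamma$, the last line of display (3.7) in the 1995 report asserts limiting power 1 whenever $\epsilon<\min\{(1+3\gamma-2.5\delta)/2,(1+\gamma)/2\}$. Both entries of this minimum exceed $\epsilon_2$, so the range stated there is too large. It contains, for example, $\delta=1/7$, $\gamma=1/2$ and $\epsilon=.7$. In that case $\epsilon_2=.625$, and the power averaged over locations differs from the size by $o(1)$.

The Bickel–Rosenblatt, Cramér–von Mises and Anderson–Darling statistics also have order two. By Corollary 3.2, combining their decisions with those of roughness tests at $n^{o(1)}$ bandwidths does not go beyond $\epsilon_2$ either. Our results do not cover the Kolmogorov–Smirnov test, or a bandwidth that varies continuously with the data.

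Raising the order does help, as the table shows for $0<\gamma<1$. No fixed order reaches the scan.

| Order | 2 | 3 | 4 | Scan |
|---|---|---|---|---|
| Boundary for $\epsilon$ | $\frac12+\frac\gamma4$ | $\frac12+\frac\gamma3$ | $\frac12+\frac{3\gamma}8$ | $\frac12+\frac\gamma2$ |

## 5 Appendix—Proofs

The argument has three parts. First, contamination acts on a statistic with bounded second moment as a nonrandom shift (Lemma 5.1). Second, an average of these shifts can be reproduced by a mild exponential tilt of the null distribution (Lemma 5.2), to which the Neyman–Pearson argument applies. Third, once most observations are fixed, an arbitrary statistic agrees with high probability with one whose second moment is controlled (Lemmas 5.3–5.6).

Constants $C$ depend only on $m$ and $\eta$ unless stated otherwise.

For $S\subset[n]$ and $0\le p\le1$, the *$(S,p)$ coupling* is defined as follows. Take $\tau$ and $X_1,\dots,X_n$ independent and uniform. Let $T$ contain each element of $S$ independently with probability $p$. For $i\in T$ draw $Y_i$ afresh from $\eta_\tau$, and otherwise put $Y_i=X_i$. The vectors $(Y_K,X_{[n]\setminus K})$, $K\subset[n]$, are called *hybrids*. For a statistic $F$ of order $m$, set

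$$
\Delta_IF=\sum_{K\subset I}(-1)^{|I\setminus K|}F(Y_K,X_{[n]\setminus K}),\qquad V_F=\sum_{|I|=m}\Delta_IF.
$$

If $|I|=m$, then $\Delta_IF=\Delta_IH_I$, and this vanishes unless $I\subset T$. Hence $V_F$ depends only on $(T,X_T,Y_T)$. Put

$$
\mu=np^2/\sigma,\qquad \nu=1+p/\sigma,\qquad R=\sigma\sum_{k=0}^{m-1}\mu^k\nu^{m-k}.
$$

For $K\subset J$, $|J|\le m$ and $\phi\ge0$,

$$
E\{\phi(Y_K,X_{J\setminus K})\mid\tau\}\le C\nu^{|J|}\!\int\!\phi,\qquad
E\{\phi(Y_K,X_{J\setminus K});\,J\cap T\ne\emptyset\}\le CR\!\int\!\phi.\tag{5.1}
$$

The first bound holds because each coordinate has conditional density at most $C\nu$. For the second, fix $i\in J$. The event $i\in T$ has probability at most $p$, and on it coordinate $i$ has density $1$ or $\eta_\tau$. Bound the other densities by $C\nu$ and use $\int\eta_\tau(x)d\tau=1$. This gives the factor $Cp\nu^{m-1}\le C\sigma\nu^m\le CR$.

Suppose that (C2) holds, $\liminf\lambda_n>0$, and $p=Ls$ with $L$ fixed. Then $\sigma\mu^m\asymp\lambda_n^2$ and $\nu/\mu=1/\mu+1/(np)\to0$. Consequently

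$$
R=o(\lambda_n^2).\tag{5.2}
$$

**Lemma 5.1** *Let $G$ have order $m$ and bounded kernels, with Hoeffding decomposition $G=\sum_If_I(x_I)$ under $H_0$. Define*

$$
a_G(\tau)=p^m\sum_{I\subset S,\,|I|=m}\int f_I(x_I)\prod_{i\in I}\eta_\tau(x_i)\,dx_I .
$$

*In the $(S,p)$ coupling, $\|a_G\|^2\le C\sigma\mu^mEG^2(X)$ and*

$$
E\{G(Y)-G(X)-a_G(\tau)\}^2+E\{V_G-a_G(\tau)\}^2\le CR\,EG^2(X).
$$

*In particular, $E\{G(Y)-G(X)\}^2\le C\sigma(\mu+\nu)^mEG^2(X)$.*

**Proof:** Normalize so that $\sum_I\int f_I^2=1$. For $k\ge1$ and $|J|\le m-k$, let

$$
h_{J,k}(x_J)=p^k\sum_{K\subset S\setminus J,\,|K|=k}\int f_{J\cup K}(x_J,x_K)\prod_{i\in K}\eta_\tau(x_i)\,dx_K .
$$

There are at most $n^k$ sets $K$, and $\int\eta_\tau^2\le C/\sigma$. By the Cauchy–Schwarz inequality,

$$
h_{J,k}^2\le C\mu^k\sum_K\int f_{J\cup K}^2\,1\{|x_i-\tau|\le\sigma\text{ for all }i\in K\}\,dx_K .
$$

For fixed $x_K$, the indicator is nonzero on a set of $\tau$ of measure at most $2\sigma$. Therefore

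$$
\int_0^1\sum_J\int h_{J,k}^2\,dx_J\,d\tau\le C\sigma\mu^k.\tag{5.3}
$$

Since $h_{\emptyset,m}=a_G$, the first assertion follows.

Given $\tau$, the pairs $(X_i,Y_i)$ are independent. Let $\pi_J$ denote the Hoeffding projections with respect to these pairs. Each $f_I$ integrates to zero in each variable, so

$$
G(Y)-G(X)=\sum_I\pi_I\{f_I(Y_I)-f_I(X_I)\}+\sum_{k=1}^m\sum_{|J|\le m-k}\pi_Jh_{J,k}(Y_J),
$$

$$
V_G=\sum_{|I|=m}\pi_I\Delta_If_I+\sum_{k=1}^m\sum_{|J|=m-k}\pi_J\Delta_Jh_{J,k}.
$$

In both lines the term $k=m$ is $a_G(\tau)$. The $\pi_J$ are contractions with orthogonal ranges. By the first part of (5.1) and by (5.3), the term with index $k<m$ has second moment at most $C\sigma\mu^k\nu^{m-k}$. Finally, $f_I(Y_I)-f_I(X_I)$ and $\Delta_If_I$ vanish unless $I$ meets $T$. By the second part of (5.1), the first sum in each line has second moment at most $CR$. $\square$

For $S\subset[n]$ define

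$$
W_{S,k}=s^k\int_0^1w(\tau)\sum_{I\subset S,\,|I|=k}\ \prod_{i\in I}\{\eta_\tau(X_i)-1\}\,d\tau,\qquad W_S=W_{S,m}.
$$

Thus $W_{[n]}=W_n$. With $\rho_\sigma=\sigma^{-1}\rho(\cdot/\sigma)$, Young's inequality gives, for $k\ge1$,

$$
EW_{S,k}^2=\binom{|S|}{k}s^{2k}\iint w(\tau)w(\tau')\{\rho_\sigma(\tau-\tau')-1\}^kd\tau\,d\tau'
\le\frac{n^ks^{2k}}{k!}\Big(\sigma^{1-k}\!\int\!\rho^k+1\Big)\|w\|^2.\tag{5.4}
$$

Also, if $a_G$ refers to the $(S,Ls)$ coupling,

$$
E\{L^mW_S\,G(X)\}=\int wa_G.\tag{5.5}
$$

The next lemma is an analogue of asymptotic independence on Wiener chaos (Tudor, 2023). Its special case $G=0$ is a central limit theorem of the type proved by Hall (1984) and de Jong (1990).

**Lemma 5.2** *Suppose that Conditions (C) hold and $\lambda_n\to\lambda\in(0,\infty)$. Let $W$ be a linear combination of at most three statistics $W_S$, and put $v=EW^2$. Let $G$ and $N$ have order $m$ and bounded kernels. All of these may depend on $n$, provided that the coefficients, $\sup|w|$, $EG^2$ and $EN^2$ stay bounded. Then, under $H_0$, for each real $u$,*

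$$
Ee^{\mathrm i(G+uW)}=e^{-uE(WG)-u^2v/2}Ee^{\mathrm iG}+o(1).\tag{5.6}
$$

*For each Lipschitz function $\psi:\mathbb R^2\to[0,1]$ and each $U>0$,*

$$
E\psi\big(G+E(WG),\,N+E(WN)\big)\le E\{\min(U,e^{W-v/2})\psi(G,N)\}+e^v/U+o(1).\tag{5.7}
$$

Since the sequences are arbitrary, the remainders are uniform over all choices obeying given bounds.

**Proof:** Constants in this proof may depend on those bounds. We first show that

$$
E(W_Se^{\mathrm iG})=\mathrm iE(W_SG)Ee^{\mathrm iG}+o(1).\tag{5.8}
$$

For $0\le y\le1$, let $\Psi(y)=E\{w(\tau)e^{\mathrm iG(Y)}\}$ in the $(S,ys)$ coupling. Expanding the likelihood ratio gives

$$
\Psi(y)=\sum_{k\ge0}y^kE\{W_{S,k}e^{\mathrm iG(X)}\}.
$$

Fix $0<b<1$ and put $t=b\sqrt{\sigma/n}/s$. By (2.2), $t^m\asymp b^m\sqrt\sigma$, so $t\to0$. We evaluate

$$
D=\sum_{j=0}^m(-1)^{m-j}\binom mj\Psi(jt)
$$

in two ways. The powers $k<m$ cancel, and (5.4) gives $t^{2k}EW_{S,k}^2\le\sigma(Cb^2)^k/k!$. Hence

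$$
D=m!\,t^mE(W_Se^{\mathrm iG})+O(b^{m+1}\sqrt\sigma).\tag{5.9}
$$

Next, for $p=jts$ we have $\mu\le m^2$ and $\nu\le1+m/\sqrt{n\sigma}$. Lemma 5.1 gives

$$
E\{G(Y)-G(X)\}^2\le C\sqrt\sigma\,\{\sqrt\sigma+(n^m\sigma^{m-1})^{-1/2}\}=o(\sqrt\sigma),
$$

because $n^m\sigma^{m-1}\asymp(ns)^{2m}\to\infty$. Thus, at $y=jt$,

$$
\Psi(y)=E\big[w(\tau)e^{\mathrm iG(X)}\{1+\mathrm i(G(Y)-G(X))\}\big]+o(\sqrt\sigma).
$$

Since $G(Y)=\sum_{I\subset T,\,|I|\le m}\Delta_IG$, the expectation on the right is a polynomial in $y$ of degree at most $m$. Its coefficient of $y^m$ is $\mathrm iE\{w(\tau)e^{\mathrm iG(X)}V_G\}$, computed in the $(S,s)$ coupling. By Lemma 5.1, (5.2) and (5.5), this coefficient is $\mathrm iE(W_SG)Ee^{\mathrm iG}+o(1)$. Hence

$$
D=m!\,t^m\,\mathrm iE(W_SG)Ee^{\mathrm iG}+o(\sqrt\sigma).
$$

Comparison with (5.9) proves (5.8) up to an error $O(b)$, and $b$ is arbitrary.

By linearity, (5.8) holds with $W$ in place of $W_S$. Apply it with $G+uW$ in place of $G$. The left side $\phi(u)$ of (5.6) then satisfies $\phi'(u)=-\{E(WG)+uv\}\phi(u)+o(1)$, uniformly on bounded intervals. Integration gives (5.6).

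For (5.7), pass to a subsequence along which $v$, $E(WG)$ and $E(WN)$ converge to $v_0$, $b_1$ and $b_2$, and $(W,G,N)$ converges in law to $(W_0,G_0,N_0)$. By (5.6), $W_0$ is $N(0,v_0)$. Apply (5.6) to $u_1G+u_2N$. Both limiting sides are entire functions of $u$, so we may put $u=-\mathrm i$. This shows that under the weight $e^{W_0-v_0/2}$, the pair $(G_0,N_0)$ has the law that $(G_0+b_1,N_0+b_2)$ has without the weight. Truncating the weight at $U$ costs at most $Ee^{2W_0-v_0}/U=e^{v_0}/U$. $\square$

**Proof of Theorems 2.1 and 2.2:** Use the $([n],s)$ coupling, in which $Y$ is a sample from $g_\tau$. Here

$$
a_{W_n}(\tau)=\binom nms^{2m}\int w(\tau')\{\rho_\sigma(\tau-\tau')-1\}^md\tau'.
$$

We have $\int_0^1|(\rho_\sigma-1)^m-\rho_\sigma^m|=O(\sigma^{2-m})$, and $\sigma^{m-1}\rho_\sigma^m/\int\rho^m$ is an approximate identity. Hence $a_{W_n}/\lambda_n^2\to w$ in $L_2$, and $EW_n^2=\int wa_{W_n}\sim\lambda_n^2$. By Lemma 5.1 and (5.2),

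$$
W_n(Y)=W_n(X)+\lambda_n^2w(\tau)+o_P(\lambda_n^2).
$$

If $\lambda_n\to\lambda\in(0,\infty)$, then $W_n(X)/\lambda_n$ is asymptotically standard normal by (5.6), and it is independent of $\tau$. Theorem 2.1 follows. If $\lambda_n\to\infty$, then $W_n(X)=o_P(\lambda_n^2)$, and Theorem 2.2 follows from rotation invariance. $\square$

We turn to arbitrary kernels. Stability statements like the next lemma appear in Kane (2014) and Kabanets, Kane and Lu (2017). We give a short proof of a version that suffices here. It adapts the induction on the degree used for average sensitivity by Diakonikolas, Raghavendra, Servedio and Tan (2014) and Harsha, Klivans and Meka (2014).

**Lemma 5.3** *Let $f$ be a multilinear polynomial of degree at most $m$ on $\{-1,1\}^L$. Let $x$ be uniform, and obtain $x'$ by reversing one uniformly chosen coordinate. For $0<u\le1$,*

$$
P\{|f(x')-f(x)|>u|f(x)|\}\le Cu^{-1}L^{-c_m},\qquad c_m=8^{-m}.
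$$

**Proof:** The cases $m=0$ and $L=1$ are trivial. We use induction on $m$. Let $k=\lceil L^{c_{m-1}/4}\rceil$. Choose distinct coordinates $i_1,\dots,i_k$ at random, and obtain $y$ from $x$ by drawing these coordinates afresh. Put $f_j=\partial f/\partial x_{i_j}$ and $a_j=f_j(x)$. Let $\mathcal B$ be the event that $|f_j(y)-a_j|>|a_j|/2$ for some $j$.

Pass from $x$ to $y$ one coordinate at a time. If each step changes each $f_j$ by at most $1/(3k)$ times its current absolute value, then $\mathcal B$ does not occur, since $e^{1/3}-1<1/2$. Each intermediate point is uniform and independent of the indices. Given $i_j$, the polynomial $f_j$ has degree at most $m-1$ in the other $L-1$ variables, and every other $i_l$ is uniform among them. By induction,

$$
P(\mathcal B)\le Ck^3(L-1)^{-c_{m-1}}\le CL^{-c_{m-1}/4}.
$$

Now condition on $x$ and the indices, and write $P'$ and $E'$ for conditional probability and expectation. Relabel so that $|a_1|\ge\dots\ge|a_k|$. Let

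$$
\mathcal A_l=\{2|f_l(y)|>u|f(y)|\}\setminus\mathcal B,
$$

which is empty if $a_l=0$. Otherwise let $\psi$ be truncation to $[-r,r]$, where $r=4|a_l|/u$. For $j\le l$, let $y^\pm$ be $y$ with coordinate $i_j$ set to $\pm1$, and consider

$$
\operatorname{sgn}(a_j)\{\psi(f(y^+))-\psi(f(y^-))\}.
$$

This is always at least $-2r$, and it is nonnegative off $\mathcal B$. On $\mathcal A_l$ it is at least $|a_l|$, because there $|f(y)|<3|a_l|/u\le r-|a_l|$ and $|f(y^+)-f(y^-)|=2|f_j(y)|\ge|a_l|$. Taking expectations and summing over $j\le l$,

$$
l\,\big\{\tfrac12|a_l|P'(\mathcal A_l)-rP'(\mathcal B)\big\}\le E'\Big\{\psi(f(y))\sum_{j\le l}\operatorname{sgn}(a_j)y_{i_j}\Big\}\le r\sqrt l .
$$

Hence $P'(\mathcal A_l)\le8u^{-1}\{l^{-1/2}+P'(\mathcal B)\}$. Average over $l$ and remove the conditioning. The probability in the lemma is at most $P(\mathcal B)+8u^{-1}\{2k^{-1/2}+P(\mathcal B)\}$, which is at most $Cu^{-1}L^{-c_m}$. $\square$

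The next three lemmas are under $H_0$. They truncate a kernel through its sections, in the spirit of Giné, Latała and Zinn (2000) and Latała and Zinn (2000).

Let $A=\sum_{|I|=k}\xi_I(X_I)$, with $1\le k\le m$ and $\xi_I\ge0$. Fix $t\ge0$ and put $t^*=2^{k+1}t$. For $0\le|J|\le k$, call $x_J$ *heavy* if

$$
P\Big\{\sum_{I\supset J}\xi_I(x_J,X_{I\setminus J})>t^*\Big\}>\frac12 .
$$

Let $\tilde\xi_I(x_I)=\xi_I(x_I)$ if no $x_J$ with $J\subset I$ is heavy, and $\tilde\xi_I(x_I)=0$ otherwise. Put $\tilde A=\sum_I\tilde\xi_I(X_I)$.

**Lemma 5.4** *We have $P(\text{some }X_J\text{ is heavy})\le CP(A>t)$. Moreover $\tilde\xi_I\le t^*$, $E\tilde A\le Ct$ and $E\tilde A^2\le CtE\tilde A$.*

**Proof:** Let $X'$ be an independent copy of $X$, and put

$$
A^*=\sum_I\sum_{K\subset I}\xi_I(X_K,X'_{I\setminus K}).
$$

If some $X_J$ is heavy, then $P(A^*>t^*\mid X)>1/2$. Form $X''$ by choosing each $X_i''$ from $X_i$ and $X_i'$ with a fair coin. Given $X$ and $X'$, the variable $A(X'')$ lies in $[0,A^*]$ and has mean $2^{-k}A^*$. It is therefore at least $2^{-k-1}A^*$ with probability at least $2^{-k-1}$. Hence $P(A^*>t^*)\le2^{k+1}P(A>t)$, which proves the first assertion.

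The bound $\tilde\xi_I\le t^*$ is the case $J=I$ of the definition. Let $\tilde A_J=\sum_{I\supset J}\tilde\xi_I(x_J,X_{I\setminus J})$, and let $M_j$ be the supremum of $E\tilde A_J$ over all $x_J$ with $|J|\ge j$. Then $M_k\le t^*$.

Fix $x_J$ with $|J|=j<k$. Terms of $\tilde A_J$ with $I\cap I'=J$ are independent. For $J\subsetneq K\subset I$, the sum of the terms $I'$ with $I'\cap I=K$ has conditional mean at most $M_{j+1}$, given the variables in $I$. Thus

$$
\operatorname{Var}\tilde A_J\le2^kM_{j+1}E\tilde A_J.\tag{5.10}
$$

If $x_J$ is heavy, then $\tilde A_J=0$. Otherwise $P(\tilde A_J\le t^*)\ge1/2$, so $(E\tilde A_J-t^*)_+^2\le2\operatorname{Var}\tilde A_J$. With (5.10) this gives $M_j\le2t^*+2^{k+3}M_{j+1}$. Hence $M_0\le Ct$, and (5.10) with $J=\emptyset$ completes the proof. $\square$

A *count of order $k$* is a finite sum of indicators $1\{x_J\in B\}$ with $0\le|J|\le k$. The following is an elementary bounded-size form of the covering principle behind the Kahn–Kalai conjecture (Park and Pham, 2024).

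**Lemma 5.5** *Let $\mathcal E=\bigcup_{|J|\le k}\{x_J\in B_J\}$, where $k\le m$. There is a count $N$ of order $k$ with $N\ge1$ on $\mathcal E$ and $EN^2\le CP(\mathcal E)$.*

**Proof:** For $k=0$ take $N=1_{\mathcal E}$. For $k\ge1$ apply Lemma 5.4 with $\xi_I=1_{B_I}$, $|I|=k$, and $t^*=1$. Then no $k$-tuple is heavy, and $\tilde A$ is a count vanishing outside $\mathcal E$. Therefore

$$
(E\tilde A)^2\le P(\mathcal E)E\tilde A^2\le CP(\mathcal E)E\tilde A,
$$

and so $E\tilde A^2\le CP(\mathcal E)$. A point of $\mathcal E$ with $\tilde A=0$ has a tuple $x_J$, $|J|<k$, that is heavy or belongs to $B_J$. The union of these events has probability at most $CP(\mathcal E)$. Apply the induction hypothesis to it and add the resulting count to $\tilde A$. $\square$

**Lemma 5.6** *Let $F$ have order $m$, and suppose that $P(|F|>t)\le\beta$, where $t\ge0$ and $\beta>0$. There are a count $N$ of order $m$ and a statistic $\tilde F$ of order $m$ with bounded kernels such that*

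$$
F=\tilde F\ \text{ on }\{N=0\},\qquad EN^2\le C\beta,\qquad E\tilde F^2\le Ct^2\beta^{-m}.
$$

*If $t=0$, then $\tilde F\equiv0$.*

**Proof:** If $\beta\ge1$, take $N\equiv1$ and $\tilde F\equiv0$. Let $\beta<1$. For order zero, $F$ is a constant with $|F|\le t$, and we take $N\equiv0$ and $\tilde F=F$. We continue by induction on $m$. For $|I|=m$ put

$$
h_I(x_I,x'_I)=\sum_{K\subset I}(-1)^{|I\setminus K|}H_I(x_K,x'_{I\setminus K}).
$$

Take $X,X',X''$ as in Lemma 5.4. Given $X$ and $X'$, $F(X'')$ is a polynomial $f$ of degree at most $m$ in independent signs, with top coefficients $2^{-m}h_I(X_I,X_I')$. Bonami's inequality states that $Ef^4\le9^m(Ef^2)^2$ (O'Donnell, 2014, Section 9.1). By the Paley–Zygmund inequality, $f^2\ge Ef^2/2$ with probability at least $9^{-m}/4$. It follows that

$$
P\Big\{\sum_Ih_I^2(X_I,X'_I)>2\cdot4^mt^2\Big\}\le4\cdot9^m\beta .
$$

For a set of $x'$ of measure at least $1/2$, the conditional probability given $X'=x'$ is at most $8\cdot9^m\beta$. Fix such an $x'$ and write $h_I$ for $h_I(\cdot,x_I')$.

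Apply Lemma 5.4 to $\xi_I=h_I^2$ with threshold $2\cdot4^mt^2$. Let $\tilde h_I$ equal $h_I$ where no subtuple is heavy, and zero elsewhere. Then $|\tilde h_I|\le Ct$ and $\sum_IE\tilde h_I^2\le Ct^2$. Let $\bar h_I$ be the top Hoeffding component of $\tilde h_I$, and put

$$
F_1=\sum_I\bar h_I,\qquad F_2=F-\sum_Ih_I+\sum_I(\tilde h_I-\bar h_I).
$$

Then $EF_1^2\le Ct^2$, and $F_2$ has order $m-1$. Also $F=F_1+F_2$ unless some tuple is heavy. That event has probability at most $C\beta$, and Lemma 5.5 covers it by a count $N_1$ with $EN_1^2\le C\beta$. By Chebyshev's inequality, $P(|F_2|>2t\beta^{-1/2})\le C\beta$. The induction hypothesis supplies $N_2$ and $\tilde F_2$ for $F_2$. Take $N=N_1+N_2$ and $\tilde F=F_1+\tilde F_2$. $\square$

**Conditioning on most of the sample.** Let $F$ be any statistic of order $m$. Fix an integer $L\ge2$ with $Ls\le1$, and put $\beta=L^{-c_m/2}$. Constants $C$ below do not depend on $L$. Let $S$ contain each index independently with probability $1/L$. Given $S$, use the $(S,Ls)$ coupling. Given only $\tau$, the vector $Y$ is then a sample from $g_\tau$. Put

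$$
\omega=(S,X_{[n]\setminus S}).
$$

Let $X'$ be $X$ with the coordinates in $S$ drawn afresh from the uniform distribution. We claim that

$$
P\{|F(X')|>2|F(X)|\}\le C\beta^2.\tag{5.11}
$$

To see this, take two independent uniform samples and assign the indices independently and uniformly to $L$ blocks. Let one random sign for each block decide which sample supplies its observations. Given the samples and the blocks, $F$ is a polynomial of degree at most $m$ in these signs. Reversing a random sign produces a pair with the law of $(X,X')$, so (5.11) follows from Lemma 5.3 with $u=1$.

Let $c_\omega$ be the smallest conditional median of $|F(X)|$ given $\omega$. Given $\omega$, the vectors $X$ and $X'$ are independent and identically distributed. Hence each of $P(|F(X)|>2c_\omega\mid\omega)$ and $P(|F(X)|<c_\omega/2\mid\omega)$ is at most twice the conditional probability of the event in (5.11). By Markov's inequality there is a set $\Omega_0$, of probability at least $1-C\beta$, on which

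$$
P\{c_\omega/2\le|F(X)|\le2c_\omega\mid\omega\}\ge1-\beta.\tag{5.12}
$$

For $\omega\in\Omega_0$, apply Lemma 5.6 to $F$ as a function of $x_S$, with $t=2c_\omega$. We obtain a count $N_\omega$ and a statistic $G_\omega$ with bounded kernels, both of order $m$, such that

$$
F=c_\omega G_\omega\ \text{ on }\{N_\omega=0\},\qquad E(N_\omega^2\mid\omega)\le C\beta,\qquad E(G_\omega^2\mid\omega)\le C\beta^{-m}.\tag{5.13}
$$

Here the moments are evaluated at $X$, and $G_\omega=0$ if $c_\omega=0$.

These objects can be taken measurable in $\omega$. The only choices in their construction are the points $x'$, each from a set of measure at least $1/2$. Take the first admissible term of a fixed sequence of points. By Fubini's theorem, almost every sequence of independent uniform points serves for almost every $\omega$.

Let $N^*$ be the number of pairs consisting of a term $1\{x_J\in B\}$ of $N_\omega$ and a set $K\subset J$, such that $J\cap T\ne\emptyset$ and $(Y_K,X_{J\setminus K})\in B$. By (5.1),

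$$
E(N^*\mid\omega)\le CR.\tag{5.14}
$$

If $N_\omega(X)=0$ and $N^*=0$, then $F=c_\omega G_\omega$ at every hybrid, and in particular at $X$ and $Y$.

**Proof of Theorem 3.1:** We may assume that $\sigma+\lambda_n$ is smaller than any given constant. If $ns\le\lambda_n^{1/m}$, the result follows from $P(Y\ne X)\le ns$. Otherwise

$$
\Lambda:=\sigma\Big(1+\frac s\sigma+\frac{ns^2}\sigma\Big)^m\le C\Big\{\sigma+\frac{\lambda_n^2}{(ns)^m}+\lambda_n^2\Big\}\le C(\sigma+\lambda_n).
$$

Take $L=\lfloor\Lambda^{-1/(4m)}\rfloor\ge2$. Since $s^m\le\Lambda$, we have $Ls\le1$.

Let $F$ be one of the $q$ statistics. By (5.12)–(5.14), outside an event of probability at most $C(\beta+R)$ we have $\omega\in\Omega_0$, $N_\omega(X)=N^*=0$ and $|F(X)|\ge c_\omega/2$. In that case, if $c_\omega=0$, then $F(X)=F(Y)=0$. If $c_\omega>0$, the signs of $F(X)$ and $F(Y)$ can differ only when $|G_\omega(Y)-G_\omega(X)|\ge1/2$. By Lemma 5.1,

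$$
P\{\operatorname{sgn}F(Y)\ne\operatorname{sgn}F(X)\}\le C\beta+C\beta^{-m}\sigma(\mu+\nu)^m\le C\beta+CL^{3m}\Lambda\le C\Lambda^{c_m/(8m)}.
$$

The left side of (3.1) is at most the probability that the decisions at $X$ and $Y$ differ. Summing over the $q$ statistics proves the theorem with $c=c_m/(8m)$. $\square$

**Proof of Theorem 3.2:** Let the test reject when $F=F_n>0$. Fix $L$ so large that $\beta\le1/4$, $P(\Omega_0)\ge1/2$, and $E(N_\omega\mid\omega)\le1/2$ on $\Omega_0$. All limits are taken as $n\to\infty$ with $L$ fixed. Note that $s\to0$, and that $R\to0$ by (5.2). For $\omega\in\Omega_0$ put $a_\omega=c_\omega a_{G_\omega}$. By Lemma 5.1, $\|a_\omega\|\le C_Lc_\omega$, where $C_L$ does not depend on $n$ or $\omega$.

*Step 1: The shift does not depend on $\omega$.* Condition on $\omega\in\Omega_0$ and on $(\tau,T,X_T,Y_T)$. The terms of $N_\omega(X)$ with $J\cap T=\emptyset$ have total conditional mean at most $1/2$. If the conditional mean of $N^*$ is below $1/2$, then with positive conditional probability $N_\omega$ vanishes at all hybrids, and in that case $V_F=c_\omega V_{G_\omega}$. Both sides of this equation are fixed by the conditioning, so they are equal. Hence

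$$
P(V_F\ne c_\omega V_{G_\omega}\mid\omega)\le2E(N^*\mid\omega)\le CR.
$$

By Lemma 5.1, for each $\kappa>0$,

$$
\sup_{\omega\in\Omega_0}P\{|V_F-a_\omega(\tau)|>\kappa c_\omega\mid\omega\}\to0.\tag{5.15}
$$

Now take $\omega$, $\omega'$ and $\tau$ independent, where $\omega'$ is a copy of $\omega$ with index set $S'$. Let $T$ contain each element of $S\cap S'$ with probability $L^2s$, and draw $(X_T,Y_T)$ as before. Then $(\omega,\tau,T,X_T,Y_T)$ and $(\omega',\tau,T,X_T,Y_T)$ both have the law used in (5.15), and they share the same $V_F$. Therefore

$$
1\{\omega,\omega'\in\Omega_0\}\,\frac{|a_\omega(\tau)-a_{\omega'}(\tau)|}{c_\omega+c_{\omega'}}\to0\tag{5.16}
$$

in probability, with $0/0=0$. These variables are bounded in $L_2$, so their means tend to zero.

Choose $c^*$ with

$$
P(\omega\in\Omega_0,\ c_\omega<c^*)\le\beta\le P(\omega\in\Omega_0,\ c_\omega\le c^*).
$$

There is an $\omega'\in\Omega_0$ with $c_{\omega'}\le c^*$ for which the conditional mean of (5.16) is at most $\beta^{-1}$ times its mean. Fix it and put $a=a_{\omega'}$, a nonrandom function depending on $n$. Discard the $\omega$ with $c_\omega<c^*$ and apply Markov's inequality. We obtain numbers $e_n\to0$ and a set $\Omega_1\subset\Omega_0$, of probability at least $1-C\beta$ for large $n$, such that

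$$
\int_0^1|a_\omega-a|\le e_nc_\omega\qquad(\omega\in\Omega_1).\tag{5.17}
$$

We may also require that $\big||S|/n-1/L\big|\le n^{-1/3}$ on $\Omega_1$.

*Step 2: Power is bounded by a null probability.* Define the nondecreasing function

$$
Q(b)=P\{\omega\in\Omega_1,\ c_\omega>0,\ N_\omega(X)=0,\ G_\omega(X)+b/c_\omega\ge\beta\}.
$$

The event $\mathcal G=\{\omega\in\Omega_1,\ N_\omega(X)=0,\ |F(X)|\ge c_\omega/2\}$ is independent of $\tau$ and has probability at least $1-C\beta$. Let $\mathcal H$ be the event that $\omega\in\Omega_1$ and either $N^*>0$, or $c_\omega>0$ and

$$
|G_\omega(Y)-G_\omega(X)-a(\tau)/c_\omega|>\beta .
$$

By (5.14), (5.17) and Lemma 5.1, $P(\mathcal H)\to0$.

On $\mathcal G\setminus\mathcal H$, the inequality $F(Y)>0$ implies that $c_\omega>0$ and $G_\omega(X)+a(\tau)/c_\omega>-\beta$. Either $G_\omega(X)\ge1/2$, or $G_\omega(X)\le-1/2$ and hence $a(\tau)/c_\omega\ge1/4$. In both cases $G_\omega(X)+(1+8\beta)a_+(\tau)/c_\omega\ge\beta$. With $r_n(\tau)=P(\mathcal H\mid\tau)$, we conclude that

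$$
\Pi_n(\tau)\le Q\{(1+8\beta)a_+(\tau)\}+C\beta+r_n(\tau),\qquad \int_0^1r_n\to0.\tag{5.18}
$$

*Step 3: An average shift cannot give much power.* We show that, uniformly over functions $w$ bounded by a given constant,

$$
Q\Big(\int wa\Big)\le\Phi(\lambda\|w\|-z)+o(1).\tag{5.19}
$$

It suffices to consider a subsequence and functions $w=w_n$ for which $\|w_n\|$ converges and $EW_n^2\to v$. By (5.4), $\sqrt v\le\lambda\lim\|w_n\|$.

Put $W^*=L^mW_S$. Uniformly over $\omega\in\Omega_1$ with $c_\omega>0$,

$$
E(W^{*2}\mid\omega)\to L^mv,\qquad E(W^*G_\omega\mid\omega)=c_\omega^{-1}\!\int wa+o(1),\qquad E(W^*N_\omega\mid\omega)\to0.
$$

The first relation follows from the equality in (5.4), and the second from (5.5) and (5.17). For the third, $H_w(X_I)$ is orthogonal to every term of $N_\omega$ except those with $J=I$. The covariance is therefore at most $L^m\sup|H_w|$ in absolute value, and

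$$
\sup|H_w|=O(s^m\sigma^{1-m})=O\{(ns)^{-m}\}\to0.
$$

Choose a Lipschitz function $\psi:\mathbb R^2\to[0,1]$ that equals 1 on $[\beta,\infty)\times\{0\}$ and vanishes outside $(0,\infty)\times(-1,1)$. When $\omega\in\Omega_1$ and $c_\omega>0$, (5.13) gives $\psi(G_\omega,N_\omega)\le1\{F>0\}$. Let $\ell(x)=\min\{U,\exp(x-L^mv/2)\}$. Apply (5.7) conditionally on each such $\omega$, and average. This gives

$$
Q\Big(\int wa\Big)\le E[\ell(W^*)1\{F(X)>0\}]+e^{L^mv}/U+o(1).\tag{5.20}
$$

We now use the fact that the test does not see $S$. Let $S'$ be an independent copy of $S$, and put $W^{**}=L^mW_{S'}$, computed from the same $X$. We have $E(W_SW_{S'}\mid S,S')=\binom{|S\cap S'|}{m}\int H_w^2$, and $|S\cap S'|/n\to L^{-2}$ in probability. Apply (5.6) with $G=0$, conditionally on $S$ and $S'$. It follows that

$$
(W_n,W^*,W^{**})\to(Z,\ Z+\zeta,\ Z+\zeta')
$$

in law, where $Z,\zeta,\zeta'$ are independent centered normal variables with variances $v$, $(L^m-1)v$ and $(L^m-1)v$. Put $\bar\ell(x)=E\ell(x+\zeta)$. This function is bounded and continuous, and $\bar\ell(x)\le e^{x-v/2}$. Since $W^*$ and $W^{**}$ are independent given $X$,

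$$
E\big[E\{\ell(W^*)\mid X\}-\bar\ell(W_n)\big]^2=E\big[\{\ell(W^*)-\bar\ell(W_n)\}\{\ell(W^{**})-\bar\ell(W_n)\}\big]\to0.
$$

For any $y>0$ we have $\bar\ell(W_n)1\{F>0\}\le y1\{F>0\}+(\bar\ell(W_n)-y)_+$. Therefore

$$
\limsup E[\ell(W^*)1\{F(X)>0\}]\le y\alpha+E(e^{Z-v/2}-y)_+ .
$$

For $y=\exp(z\sqrt v-v/2)$ the right side equals $\Phi(\sqrt v-z)$, also when $v=0$. Letting $U\to\infty$ in (5.20) proves (5.19).

*Step 4: Choice of the weight.* Let $d(\tau)=d_n(\tau)$ be the minimum appearing in (3.2). We may restrict attention to those $n$ for which $\|d\|\ge\lambda$. Fix $0<\kappa<\min(\lambda,M)$. Choose $L$ so large that, in addition, $\beta\le\kappa$ and

$$
(C+2)\beta<\min_{\kappa\le x\le M}\{\Phi(x-z)-\Phi(x-\kappa-z)\},\tag{5.21}
$$

where $C$ is the constant in (5.18). Put $b_0=\|d\|^{-1}\int_0^1 d(\tau)a_+(\tau)\,d\tau$.

For $0\le t\le M/\lambda$, the function $w=t\,d\,1\{a>0\}/\|d\|$ is bounded by $M^2/\lambda^2$, has norm at most $t$, and satisfies $\int wa=tb_0$. By (5.19), for large $n$,

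$$
Q(tb_0)\le\Phi(\lambda t-z)+\beta\qquad(0\le t\le M/\lambda).\tag{5.22}
$$

Let $\mathcal T=\{\tau:d(\tau)>\kappa,\ r_n(\tau)\le\beta\}$. We claim that

$$
(1+8\beta)a_+(\tau)>\{d(\tau)-\kappa\}\,b_0/\lambda\qquad(\tau\in\mathcal T).\tag{5.23}
$$

If this failed at some $\tau\in\mathcal T$, then (5.18) and (5.22) would give

$$
\Phi(d(\tau)-z)\le\Pi_n(\tau)\le\Phi(d(\tau)-\kappa-z)+(C+2)\beta,
$$

contrary to (5.21).

The set $\{r_n>\beta\}$ has measure tending to zero, so

$$
\int_{\mathcal T}d(\tau)\{d(\tau)-\kappa\}\,d\tau\ge\|d\|^2-\kappa\|d\|-o(1),
$$

which is positive for large $n$. Thus $\mathcal T$ has positive measure. Since $a_+>0$ on $\mathcal T$ by (5.23), we have $b_0>0$. Multiply (5.23) by $d(\tau)$ and integrate over $\mathcal T$ to obtain

$$
(1+8\beta)\,b_0\|d\|\ge\frac{b_0}\lambda\big\{\|d\|^2-\kappa\|d\|-o(1)\big\}.
$$

Hence $\|d\|\le(1+8\kappa)\lambda+\kappa+o(1)$. As $\kappa$ is arbitrary, (3.2) follows. $\square$

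**Proof of Corollaries 3.1 and 3.2:** If $\lambda=\infty$, use Theorem 2.2. If $\lambda=0$, Theorem 3.1 gives the upper bound. In that case $s\to0$, and the test that rejects when $X_1<\alpha$ gives the lower bound.

Let $0<\lambda<\infty$. Theorem 2.1 with $w\equiv1$ gives the lower bounds. If the power exceeded $\Phi(\lambda'-z)$ throughout $[\sigma,1-\sigma]$ along a subsequence, for some $\lambda'>\lambda$, then (3.2) would fail with $M=\lambda'$. This proves the statement about $\Pi_n^*$.

For the average power, the derivative of $x\mapsto\Phi(\sqrt x-z)$ is $\Phi'(u-z)/(2u)$, where $u=\sqrt x$. Its logarithmic derivative in $u$ is $z-u-1/u\le z-2$, so the function is concave when $z\le2$. With $d$ as in Step 4, Jensen's inequality gives

$$
\int_0^1\Pi_n\le\Phi(\|d\|-z)+1-\Phi(M-z).
$$

Apply (3.2) and let $M\to\infty$.

Finally, in Corollary 3.2 we have $\lambda_n^2=n^{2m(\epsilon_m-\epsilon)}\int\rho^m/m!$, which gives (3.3). If $\epsilon>\epsilon_m$, then $\sigma+\lambda_n$ decays as a power of $n$, and the last assertion follows from (3.1). $\square$

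## References

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1**, 1071–1095.

de Jong, P. (1990). A central limit theorem for generalized multilinear forms. *J. Multivariate Anal.* **34**, 275–289.

Diakonikolas, I., Kane, D. M., Liu, S. and Pittas, T. (2025). PTF testing lower bounds for non-Gaussian component analysis. arXiv:2511.19398.

Diakonikolas, I., Raghavendra, P., Servedio, R. A. and Tan, L.-Y. (2014). Average sensitivity and noise sensitivity of polynomial threshold functions. *SIAM J. Comput.* **43**, 231–253.

Ghosh, B. K. and Huang, W.-M. (1991). The power and optimal kernel of the Bickel–Rosenblatt test for goodness of fit. *Ann. Statist.* **19**, 999–1009.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser.

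Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14**, 1–16.

Harsha, P., Klivans, A. and Meka, R. (2014). Bounding the sensitivity of polynomial threshold functions. *Theory Comput.* **10**, 1–26.

He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Ann. Statist.* **49**, 154–181.

Hopkins, S. B. (2018). *Statistical Inference and the Sum of Squares Method.* Ph.D. thesis, Cornell University.

Hsieh, J.-T., Kane, D. M., Kothari, P. K., Li, J., Mohanty, S. and Tiegel, S. (2026). Rigorous implications of the low-degree heuristic. arXiv:2601.05850.

Huang, L.-S. (1995). Testing goodness-of-fit based on a roughness measure. Technical Report M-904, Department of Statistics, Florida State University.

Kabanets, V., Kane, D. M. and Lu, Z. (2017). A polynomial restriction lemma with applications. In *Proc. 49th ACM Symposium on Theory of Computing*, 615–628.

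Kane, D. M. (2014). The correct exponent for the Gotsman–Linial conjecture. *Comput. Complexity* **23**, 151–175.

Kunisky, D. (2024). Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862.

Latała, R. and Zinn, J. (2000). Necessary and sufficient conditions for the strong law of large numbers for U-statistics. *Ann. Probab.* **28**, 1908–1924.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

Park, J. and Pham, H. T. (2024). A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.* **37**, 235–243.

Rivera, C. and Walther, G. (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. *Scand. J. Statist.* **40**, 752–769.

Rosenblatt, M. (1975). A quadratic measure of deviation of two-dimensional density estimates and a test of independence. *Ann. Statist.* **3**, 1–14.

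Tudor, C. A. (2023). Multidimensional Stein method and quantitative asymptotic independence. arXiv:2302.09946.

Yu, X. (2026). Analysis of polynomial threshold functions on random regular graphs: Computational complexity of detecting noisy random lifts. arXiv:2608.28539.
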